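\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cA}{\mathcal A}
\newcommand{\cE}{\mathcal E}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\cP}{\mathcal P}
\newcommand{\cX}{\mathcal X}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\eps}{\varepsilon}
\newcommand{\br}[1]{\langle #1\rangle}

\title{Smoothness and Iterated-Logarithm Singularities of the Optimal Switching Levels of an Energy Storage Facility Under Partial Information}
\author{Claude}
\date{Autonomous unpublished manuscript}

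\begin{document}
\maketitle

\begin{abstract}
We study the price levels at which an energy storage facility should switch between buying, waiting, and selling, when the price reverts to a mean that is driven by a hidden Markov chain. The seasonality is assumed to be smooth, and the rate limits to be smooth and concave. We prove that, for any number of regimes, the switching levels are infinitely differentiable before the horizon if the noise is uniformly non-parallel to them. For two regimes we find a transition at $m^2=4(\kappa+\rho)$, where $m$ is the signal-to-noise ratio, $\kappa$ the speed of mean reversion, and $\rho$ the discount rate. Below this value the levels are smooth on an explicit time interval before the horizon. The interval does not depend on the scrap rate, and it is the whole planning period if the regimes change fast enough. Above this value the selling level is not of class $C^{2,\alpha}$ for any $\alpha>0$, provided that the scrap rate is close to one, the discharge limit is not affine, and the storage cost is small compared with the mean price. At the singular point the selling region opens along the noise like $\sqrt{2t\log\log(1/t)}$.
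\end{abstract}

\section{Introduction}\label{sec:intro}

In this paper we ask how regular the optimal policy of an energy storage manager is when she has to learn the state of the economy from the energy price. We show that learning can create singularities in a model with smooth data, and for two regimes we determine the strength of the signal at which they start to appear close to the horizon.

Storage problems in continuous time are studied, mostly numerically, by Chen and Forsyth \cite{CF}, Thompson et al.\ \cite{TDR}, and Carmona and Ludkovski \cite{CL}. For the related swing contracts, Benth et al.\ \cite{BLN} describe the policy by an exercise curve. Basei et al.\ \cite{BCV} characterize the value as a viscosity solution and prove Lipschitz and concavity properties. Partial information is introduced by Shardin and Wunderlich \cite{SW} and by Shardin and Sz\"olgyenyi \cite{SS}, whose model we use.

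The policy found in \cite{SS} buys below one price level and sells above another. The controlled state then solves a stochastic differential equation (SDE) with discontinuous drift and degenerate noise. In \cite[Proposition 5.1]{SS} this SDE is solved under two hypotheses on the switching levels: they are of class $C^{5,3}$, and the noise is not parallel to them. The second hypothesis is checked numerically in examples, and the first is left open. Hypotheses of the same kind, with at least three derivatives, underlie the existence results and numerical methods of \cite{LST,LS}. However, the levels are not data. They are free boundaries of a degenerate Hamilton--Jacobi--Bellman (HJB) equation.

The regularity results known to us do not cover this equation. Kriventsov and Soria-Carro \cite{KS} treat a uniformly parabolic free transmission problem. Bowman \cite{Bow} and Nystr\"om \cite{Nys} treat the obstacle problem for the hypoelliptic Kolmogorov operator. The smooth boundaries of \cite{HJO,JKPR} belong to singular control problems. The closest equation is $u_{xx}+uu_y-u_t=f$, for which Citti et al.\ \cite{CPP} derive smoothness from a bracket condition. In the storage problem the charging rate does not depend on the price away from the switching levels, so no bracket condition holds there. Moreover, the price and the whole filter are driven by one Brownian motion, and the solution need not be monotone in the direction of this noise.

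Our contribution consists of three results. All of them assume a smooth seasonality and smooth, concave rate limits.
\begin{itemize}
\item For any number of regimes, uniform non-parallelity implies that the levels are $C^\infty$ before the horizon (Theorem \ref{thm:smooth}). Away from the horizon, the first hypothesis of \cite{SS} thus follows from the second.
\item For two regimes with signal-to-noise ratio $m$, both hypotheses hold if $m^2<4(\kappa+\rho)$, on an explicit time interval before the horizon that is independent of the scrap rate. If the regimes change fast enough, this interval is $[0,T)$ (Theorem \ref{thm:sub}).
\item The constant is sharp. Suppose that $m^2>4(\kappa+\rho)$, that the discharge limit is not affine, and that the storage cost is small compared with the mean price. Then both hypotheses fail for all scrap rates close to one. The selling level is not $C^{2,\alpha}$ at an interior point, where its shape follows a law of the iterated logarithm (Theorem \ref{thm:super}).
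\end{itemize}

The smoothness proof combines a hodograph transformation, as in Kinderlehrer and Nirenberg \cite{KN}, with the propagation of tangential regularity, an idea familiar from vortex patches \cite{Che}. We apply the transformation only near the levels, so that no global monotonicity is needed. The analysis of the singularity uses Hermite expansions in self-similar variables, as in the theory of blow-up \cite{FK,MZ}. An iterated logarithm was found by Herrero and Vel\'azquez \cite{HV} for singularities of the supercooled Stefan problem. In our problem the forcing is only a bounded function, which also contains the influence of the variables without diffusion.

Section \ref{sec:model} contains the model and Section \ref{sec:levels} the main results. In Section \ref{sec:general} we state two general results on parabolic equations, whose proofs are given in Appendices \ref{app:smooth} and \ref{app:lil}. These parts do not use the storage model. In Section \ref{sec:appl} we apply them to prove the main results. Section \ref{sec:outlook} lists what remains open.

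\section{The energy storage optimization problem}\label{sec:model}

The energy price solves $dS_t=\kappa(\mu(Y_t)+K(t)-S_t)\,dt+\sigma\,d\widetilde B_t$, where $\kappa,\sigma>0$ and $K$ is a seasonality function. The Markov chain $Y$ is independent of the Brownian motion $\widetilde B$. It has $D$ states and intensity matrix $\Lambda=(\lambda_{ij})$, and $\mu$ takes the values $\mu_1>\dots>\mu_D$. Only $S$ is observed.

\paragraph{Filtering problem.}
Let $\pi_t$ be the conditional law of $Y_t$, with values in the closed simplex $\Delta$. As in \cite[Section 2]{SS}, the process $X=(S,\pi)$ solves
\[
dS_t=\widehat a(t,X_t)\,dt+\sigma\,dB_t,\qquad d\pi_t=\Lambda^\top\pi_t\,dt+\gamma(\pi_t)\,dB_t ,
\]
where $B$ is the innovation Brownian motion and, for $x=(s,\nu)$,
\[
\widehat a(t,x)=\kappa(\mu\cdot\nu+K(t)-s),\qquad \gamma_i(\nu)=\frac\kappa\sigma\,\nu_i(\mu_i-\mu\cdot\nu).
\]
We write the generator as $\cL=\frac12\cX^2+\cX_0$, with the vector fields
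\[
\cX=\sigma\partial_s+\gamma\cdot\nabla_\nu,\qquad
\cX_0=\widehat a\,\partial_s+\bigl(\Lambda^\top\nu-\tfrac12(\gamma\cdot\nabla)\gamma\bigr)\cdot\nabla_\nu .
\]
The field $\cX$ is the direction of the noise, and $e^{v\cX}$ denotes its flow. It is tangent to the faces of $\R\times\Delta$, and $\cX_0$ does not point outwards.

\paragraph{The optimization problem.}
The storage level satisfies $dQ_t=u_t\,dt$ and lies in $I=[\underline q,\overline q]$. The control is progressively measurable for the observation filtration and satisfies $-u_-(Q_t)\le u_t\le u_+(Q_t)$. The following is assumed in all statements about the storage model.

\begin{assumption}\label{ass:model}
We have $K\in C^\infty([0,T])$. The rate limits $u_\pm\in C^\infty(I)$ are nonnegative and concave, and $u_+(\overline q)=u_-(\underline q)=0$.
\end{assumption}

Concavity means that the feasible pairs $(q,u)$ form a convex set. It is not assumed in \cite{SS}.

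Let $d_\pm\ge0$ be the trading costs and put $c(u)=d_+\max(u,0)+d_-\max(-u,0)$. Let $c_0\ge0$ be the storage cost, $\rho>0$ the discount rate, and $c_S\in(0,1)$ the scrap rate. The value function is
\[
V(t,x,q)=\sup_u\E\Bigl[-\int_t^Te^{-\rho(r-t)}\bigl(u_rS_r+c(u_r)+c_0Q_r\bigr)dr+e^{-\rho(T-t)}Q_T(c_SS_T-d_-)\Bigr].
\]
Restricting to feedback controls, as in \cite{SS}, gives the same value; see the proof of Lemma \ref{lem:approx}. Put
\[
\delta=1-c_S,\qquad g(t,x)=\widehat a(t,x)-\rho s-c_0 .
\]
Integration by parts gives
\begin{equation}\label{eq:reduced}
V-qs=\sup_u\E\Bigl[\int_t^Te^{-\rho(r-t)}\bigl(Q_r\,g(r,X_r)-c(u_r)\bigr)dr-e^{-\rho(T-t)}Q_T(\delta S_T+d_-)\Bigr].
\end{equation}
The Hamiltonian of this problem is
\[
H(q,z)=\max_{-u_-(q)\le u\le u_+(q)}\bigl(uz-c(u)\bigr)=u_+(q)(z-d_+)^++u_-(q)(-z-d_-)^+ .
\]
Differentiating the HJB equation in $q$ leads to the following equation for $z=V_q-s$:
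\begin{equation}\label{eq:z}
z_t+\cL z-\rho z+\partial_q[H(q,z)]+g=0,\qquad z(T,\cdot)=-\delta s-d_- .
\end{equation}
The maximizer buys at full rate where $z>d_+$, sells at full rate where $z<-d_-$, and waits in between.

\section{The switching levels}\label{sec:levels}

We begin with a preliminary lemma that defines the levels. All proofs for this section are in Section \ref{sec:appl}.

\begin{lemma}\label{lem:levels}
The function $z=V_q-s$ exists and is locally Lipschitz, and $\cX z$ is continuous. There are Lipschitz functions $\beta_\pm$ on $[0,T]\times\Delta\times I$ such that $z\mp d_\pm$ has the same sign as $\beta_\pm(t,\nu,q)-s$.
\end{lemma}

We call $\beta_+$ the buying level and $\beta_-$ the selling level. Their graphs are the switching surfaces.

\begin{theorem}\label{thm:smooth}
Let $D$ be arbitrary and $t_0\in[0,T)$. Suppose that for some $\eta>0$
\begin{equation}\label{eq:NP}
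|\sigma-\gamma\cdot\nabla_\nu\beta_\pm|\ge\eta\qquad\text{a.e.\ on }[t_0,T]\times\Delta\times I .
\end{equation}
Then $\beta_\pm\in C^\infty([t_0,T)\times\Delta\times I)$.
\end{theorem}

Condition \eqref{eq:NP} is the non-parallelity condition of \cite[Section 5]{SS}, written for Lipschitz levels.

For $D=2$ we identify $\nu$ with $\nu_1\in[0,1]$. Then $\gamma(\nu)=m\nu(1-\nu)$, where
\[
m=\frac{\kappa(\mu_1-\mu_2)}{\sigma}
\]
is the signal-to-noise ratio.

\begin{theorem}\label{thm:sub}
Let $D=2$, $t_0\in[0,T)$, and $\kappa'=(\kappa-2\sqrt{\lambda_{12}\lambda_{21}})^+$. If
\[
m^2e^{\kappa'(T-t_0)}<4(\kappa+\rho),
\]
then, for every $c_S\in(0,1)$, condition \eqref{eq:NP} holds and $\beta_\pm\in C^\infty([t_0,T)\times[0,1]\times I)$.
\end{theorem}

To describe the singularity at a point $(t_0,x_0,q_0)$, let $x(\cdot)$ and $q(\cdot)$ solve $\dot x=\cX_0(t_0+t,x)$ and $\dot q=-u_-(q)$, starting from $x_0$ and $q_0$. Put
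\begin{equation}\label{eq:slice}
\Xi(t,v)=\bigl(t_0+t,\ e^{v\cX}x(t),\ q(t)\bigr).
\end{equation}
This is the state after selling for a time $t$, displaced by a noise increment $v$.

\begin{theorem}\label{thm:super}
Let $D=2$ and $m^2>4(\kappa+\rho)$. Suppose that $u_-$ is not affine and that
\begin{equation}\label{eq:cost}
c_0<\kappa\Bigl(\frac{\mu_1+\mu_2}2+K(T)\Bigr)+\rho d_- .
\end{equation}
Then there are $\delta_0,C>0$ such that for every $c_S\in(1-\delta_0,1)$ the selling surface contains an interior point $(t_0,s_0,\nu_0,q_0)$ of the state space with $0<T-t_0\le C(1-c_S)$ and with the following properties.
\begin{enumerate}
\item[(i)] Let $\lambda\in\R$. For all sufficiently small $t>0$, the state
\[
\Xi\bigl(t,\ \lambda\sqrt{2t\log\log(1/t)}\bigr)
\]
lies in the selling region $\{s>\beta_-\}$ if $|\lambda|<1$, and in $\{s<\beta_-\}$ if $|\lambda|>1$.
\item[(ii)] There is no $\alpha>0$ for which $\beta_-$ is of class $C^{2,\alpha}$ near $(t_0,\nu_0,q_0)$.
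\end{enumerate}
\end{theorem}

\begin{remark}
Under the side conditions of Theorem \ref{thm:super}, the value $m^2=4(\kappa+\rho)$ is critical for every intensity matrix. Below it the levels are smooth on an interval before $T$ that does not depend on $c_S$, and above it there is no such interval. If $2\sqrt{\lambda_{12}\lambda_{21}}\ge\kappa$, the levels are smooth on all of $[0,T)$ below the critical value, whatever the horizon.

The constant has an economic meaning. The function $g$ is the expected rate of profit from holding one unit of energy, and
\begin{equation}\label{eq:Xg}
\cX g=\sigma\bigl(\theta(\nu)-\kappa-\rho\bigr),\qquad \theta(\nu)=m^2\nu(1-\nu).
\end{equation}
A rise of the price lowers $g$ through mean reversion and discounting, and raises it through learning. Learning dominates for some beliefs exactly if $m^2>4(\kappa+\rho)$.
\end{remark}

\section{Regularity and singularity results}\label{sec:general}

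We write $\br s=(1+s^2)^{1/2}$. Bounds on ``all derivatives'' include the derivative of order zero.

\paragraph{Transversal fronts.}
Let $\cP\subset\R^n$ be a compact convex polytope with nonempty interior. Let $\cX=\sigma\partial_s+\gamma(p)\cdot\nabla_p$, where $\sigma>0$ and $\gamma$ is smooth and tangent to the faces of $\cP$. On $[t_0,T]\times\R\times\cP$ we consider smooth solutions $z^\eps$ of
\begin{equation}\label{eq:general}
z_t+\tfrac12\cX^2z+\bigl(a(t,s,p)-\kappa s\bigr)z_s+b^\eps(t,s,p,z)\cdot\nabla_pz+f^\eps(t,s,p,z)=0 .
\end{equation}
The coefficients are smooth, and all derivatives of $a$ are bounded. As $\eps\to0$, the coefficients may become discontinuous in $z$ at the points of a finite set $\cZ\subset\R$.

\begin{assumption}\label{ass:front}
For each $\eps$, all $(s,p)$-derivatives of $z^\eps$ are bounded, and $b^\eps$ does not point out of $\cP$. In addition, the following holds uniformly in $\eps$.
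\begin{enumerate}
\item[(a1)] All $(t,s,p)$-derivatives of $b^\eps$ and $f^\eps$ are bounded on compact sets. On compact subsets of $\{z\notin\cZ\}$ all $(t,s,p,z)$-derivatives are bounded.
\item[(a2)] The $z^\eps$ are locally Lipschitz and converge locally uniformly to a function $z$. All derivatives of $z^\eps(T,\cdot)$ are $O(\br s)$.
\item[(a3)] There is $R>0$ such that on $\{|s|\ge R\}$ we have $\operatorname{dist}(z^\eps,\cZ)\ge1$, $b^\eps(\cdot,z^\eps)=b_0^\eps$, and $f^\eps(\cdot,z^\eps)=f_0^\eps+f_1^\eps z^\eps$. Here $b_0^\eps,f_0^\eps,f_1^\eps$ are functions of $(t,s,p)$. All derivatives of $b_0^\eps$ and $f_1^\eps$ are bounded, and those of $f_0^\eps$ are $O(\br s)$.
\end{enumerate}
\end{assumption}

By \eqref{eq:general}, the functions $\cX^2z^\eps$ are locally uniformly bounded. Comparing $\cX z^\eps$ with a difference quotient of step $v$ along $\cX$, we see that its values at two points at distance $r$ differ by at most $C(v+r/v)$. Hence $\cX z^\eps$ is locally bounded in $C^{1/2}$, and it converges locally uniformly to the continuous function $\cX z$.

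\begin{theorem}\label{thm:front}
Let Assumption \ref{ass:front} hold, and let $\cX z\ne0$ on $\Gamma=\{z\in\cZ\}$. Then $\nabla_{s,p}z^\eps\to\nabla_{s,p}z$ uniformly on $\{|s|\le R\}$, and $\Gamma\cap\{t<T\}$ is a $C^\infty$ hypersurface, up to $t=t_0$ and up to $\partial\cP$.
\end{theorem}

For the proof see Appendix \ref{app:smooth}.

\paragraph{Points of tangency.}
Let $\xi$ be a standard normal variable. Let $\|\cdot\|$ and $(\cdot,\cdot)$ be the norm and the inner product of $L^2$ for its law, and let $\phi_0,\phi_1,\dots$ be the orthonormal Hermite polynomials. In particular $\phi_2=(\xi^2-1)/\sqrt2$. Let $\Pi_j$ be the projection onto the closed span of $\phi_j,\phi_{j+1},\dots$. For functions of $(t,v)$ we put
\[
\widehat w(t)=t^{-1}w(t,\sqrt t\,\xi),\qquad \widetilde f(t)=f(t,\sqrt t\,\xi).
\]
Suppose that $w_t+\frac12w_{vv}=f$ and that $w$ and $f$ grow at most exponentially in $v$. Testing with the $j$-th derivative of the heat kernel gives
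\begin{equation}\label{eq:modes}
-t\frac d{dt}(\widehat w,\phi_j)=\Bigl(1-\frac j2\Bigr)(\widehat w,\phi_j)-(\widetilde f,\phi_j).
\end{equation}

\begin{assumption}\label{ass:lil}
The function $w:[0,t_1]\times\R\to\R$ is locally Lipschitz, satisfies $|w|\le C(t+v^2)e^{C|v|}$ for some $C$, and solves $w_t+\frac12w_{vv}=e+f$ in distributions. Moreover:
\begin{enumerate}
\item[(b1)] $0\le e\le\eta_0$, $e=0$ a.e.\ on $\{w<t\}$, and $|f|\le M(|v|+\sqrt t)\exp(M|v|)$;
\item[(b2)] for some $c>0$ we have $e\ge c(\frac12-w_t)$ a.e.\ on $\{w>t\}$ near the origin;
\item[(b3)] $a_1:=(\widehat w(t_1),\phi_2)\in(0,\eta_0]$ and $\|\Pi_3\widehat w(t_1)\|+M\sqrt{t_1}\le\eta_0a_1$.
\end{enumerate}
\end{assumption}

\begin{theorem}\label{thm:lil}
There is a universal constant $\eta_0>0$ such that Assumption \ref{ass:lil} implies the following. We have $w(t,0)=o(t)$ as $t\to0$. For $|\lambda|\neq1$ and all sufficiently small $t>0$, the number $w\bigl(t,\lambda\sqrt{2t\log\log(1/t)}\bigr)-t$ has the sign of $|\lambda|-1$.
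\end{theorem}

For the proof see Appendix \ref{app:lil}.

\section{Application to the energy storage problem}\label{sec:appl}

\paragraph{Approximation.}
Let $h_\eps$ be the convolution of $z\mapsto z^+$ with an even, nonnegative mollifier supported in $[-\eps,\eps]$, and let $\vartheta_\eps(s)=\eps^{-1}\tanh(\eps s)$. For $0<\eps\le\delta$ put
\begin{align*}
H^\eps(q,z)&=u_+(q)h_\eps(z-d_+)+u_-(q)h_\eps(-z-d_-),\\
g^\eps(t,x)&=\kappa(\mu\cdot\nu+K(t))-c_0-(\kappa+\rho)\vartheta_\eps(s),
\end{align*}
and consider
\begin{equation}\label{eq:zeps}
z^\eps_t+\cL z^\eps-\rho z^\eps+\partial_q[H^\eps(q,z^\eps)]+g^\eps=0,\qquad z^\eps(T,\cdot)=-\delta\vartheta_\eps(s)-d_- .
\end{equation}
We use the notation
\[
u^\eps=H_z^\eps(q,z^\eps)\in[-u_-,u_+],\qquad \cM=\partial_t+\cL+u^\eps\partial_q,\qquad k=H^\eps_{qz}+H^\eps_{zz}z^\eps_q .
\]
Expectations refer to the process $(X,Q)$ with $dQ=u^\eps\,dr$, started at $(t,x,q)$, and $\cE_r=\exp\int_t^rk$ is taken along this process.

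\begin{lemma}\label{lem:approx}
Equation \eqref{eq:zeps} has a smooth solution, all of whose $(x,q)$-derivatives are bounded. With $\tau=T-t$ and a constant $C$ independent of $\eps$ and $\delta$, we have $k\le C$ and
\begin{equation}\label{eq:bounds}
\begin{aligned}
|z^\eps+d_-|&\le C(\delta+\tau)\br s, &\qquad 0\le-z_q^\eps&\le C\tau(\delta+\tau)\br s,\\
|\nabla_xz^\eps|&\le C(\delta+\tau), & |z_t^\eps|&\le C\,\E[\cE_T\br{S_T}]+C\tau\le C\br s .
\end{aligned}
\end{equation}
As $\eps\to0$, $z^\eps\to z=V_q-s$ locally uniformly, and $z$ solves \eqref{eq:z} in distributions.
\end{lemma}

\begin{proof}
\emph{Local existence.} For a given smooth velocity $u\in[-u_-,u_+]$, the state process does not leave $\R\times\Delta\times I$. So the Feynman--Kac formula yields a smooth solution of the linear problem $z_t+\cL z+uz_q=f$. Apply It\^o's formula to $\sum_{|\alpha|\le N}|\partial^\alpha z|^2$. The commutators with $\cX^2$ are absorbed by the term $\sum|\cX\partial^\alpha z|^2$, and we get
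\[
\|z(t)\|_{C^N}\le C\|z(T)\|_{C^N}+C\int_t^T\bigl(\|u\|_{C^1}\|z\|_{C^N}+\|u\|_{C^N}\|z\|_{C^1}+\|f\|_{C^N}\bigr)dr .
\]
With this estimate, the standard iteration for quasilinear transport equations (cf.\ \cite[Chapter 2]{Maj}) gives a smooth solution of \eqref{eq:zeps} near $T$. It can be continued as long as its $C^1$ norm in $(x,q)$ stays bounded.

\emph{Bounds.} We have $\cM z^\eps-\rho z^\eps+H_q^\eps+g^\eps=0$ and $|H_q^\eps|+|H^\eps_{qq}|\le C(|z^\eps+d_-|+\eps)$. Gronwall's lemma gives the first bound. Differentiation gives
\begin{align}
(\cM+k+H^\eps_{qz}-\rho)z^\eps_q&=-H^\eps_{qq},\label{eq:zq}\\
(\cM+k-\kappa-\rho)z^\eps_s&=(\kappa+\rho)\vartheta_\eps',\label{eq:zs}\\
(\cM+k-\rho)z^\eps_t&=-\kappa K'(t)(1+z^\eps_s).\label{eq:zt}
\end{align}
Concavity implies $H_{qq}^\eps\le0$. Since $z_q^\eps(T)=0$, equation \eqref{eq:zq} gives the second bound. As $H_{zz}^\eps\ge0$, it follows that $k\le C$. Let $J_r$ be the derivative of $X_r$ with respect to $x$, which has bounded moments. It\^o's formula yields
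\begin{equation}\label{eq:grad}
\nabla_xz^\eps=\E\Bigl[e^{-\rho\tau}\cE_T\nabla_xz^\eps(T,X_T)J_T+\int_t^Te^{-\rho(r-t)}\cE_r\nabla_xg^\eps(r,X_r)J_r\,dr\Bigr],
\end{equation}
and so the third bound. The fourth follows from \eqref{eq:zt} and $|z_t^\eps(T)|\le C\br s$. For fixed $\eps$ the data are bounded, so the first two bounds also hold with a constant $C_\eps$ in place of $\br s$. Hence the solution exists on $[0,T]$.

\emph{Identification.} Put $W^\eps=W_0^\eps(t,x)+\int_{\underline q}^qz^\eps\,dq'$, where $W_0^\eps$ solves the linear problem
\[
(\partial_t+\cL-\rho)W_0^\eps+H^\eps\bigl(\underline q,z^\eps(\cdot,\underline q)\bigr)+\underline q\,g^\eps=0,\qquad W_0^\eps(T)=\underline q\,z^\eps(T).
\]
Then $(\partial_t+\cL-\rho)W^\eps+H^\eps(q,W_q^\eps)+qg^\eps=0$ and $W^\eps(T)=qz^\eps(T)$. Every feasible rate $u$ satisfies $uz^\eps-c(u)\le H^\eps$. Since $zh_\eps'(z)\ge h_\eps(z)-\eps$, the smooth feedback $u^\eps$ satisfies $u^\eps z^\eps-c(u^\eps)\ge H^\eps-C\eps$. By It\^o's formula and \eqref{eq:reduced}, $W^\eps\to V-qs$ locally uniformly. By \eqref{eq:bounds}, the derivatives $W_q^\eps=z^\eps$ converge as well, and we can pass to the limit in \eqref{eq:zeps}.
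\end{proof}

In the next three proofs $\delta$ is fixed and the constants may depend on it.

\begin{proof}[Proof of Lemma \ref{lem:levels}]
The term $H_q^\eps-\rho z^\eps$ is a bounded multiple of $z^\eps$ plus a bounded function, and $S_r-se^{-\kappa(r-t)}$ is bounded in $L^1$. The Feynman--Kac formula therefore gives $-\operatorname{sign}(s)z^\eps\ge c\,\vartheta_\eps(|s|e^{-\kappa T})-C$. Hence there is $R$ such that, for small $\eps$,
\[
z^\eps\ge d_++1\ \text{ for } s\le-R,\qquad z^\eps\le-d_--1\ \text{ for } s\ge R .
\]
So Assumption \ref{ass:front} holds with $\cP=\Delta\times I$ and $\cZ=\{d_+,-d_-\}$. In particular $\cX z$ is continuous.

By \eqref{eq:zs},
\begin{equation}\label{eq:zsrep}
-z_s^\eps=\E\Bigl[\delta e^{-(\kappa+\rho)\tau}\cE_T\vartheta_\eps'(S_T)+(\kappa+\rho)\int_t^Te^{-(\kappa+\rho)(r-t)}\cE_r\vartheta_\eps'(S_r)\,dr\Bigr]>0 .
\end{equation}
On $\{|s|\ge R\}$ the function $k$ is uniformly bounded. From $|s|=R+1$, the price stays in $\{R<|s|<R+2\}$ for a fixed short time with probability at least $1/2$. Thus $-z_s^\eps\ge c>0$ on the lateral and terminal boundary of $\{|s|\le R+1\}$.

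On this set choose the coordinates $(t,s,p,q)$, where $p$ is the $\nu$-component of $e^{-(s/\sigma)\cX}x$. The coordinate fields commute with $\cX$ and $\partial_q$. For each of them, say $\partial$, the bounds \eqref{eq:bounds} therefore give $|(\cM+k-\kappa-\rho)\partial z^\eps|\le C$. We compare $\pm\partial z^\eps$ with a large multiple of $-z_s^\eps$, using \eqref{eq:zs} and the Feynman--Kac formula up to the exit time. In the original coordinates the result is
\begin{equation}\label{eq:cone}
|\nabla_{t,x,q}z^\eps|\le C|z_s^\eps|\qquad\text{on }\{|s|\le R+1\}.
\end{equation}
So, on this set, $z$ is nonincreasing along a fixed open cone of directions around $\partial_s$. If $z$ were equal to some $d\in\cZ$ at two points that differ only in $s$, it would equal $d$ on an open set. There \eqref{eq:z} would give $g=\rho d$, which contradicts $g_s<0$. Hence $\{z=d\}$ is a graph, and the cone property makes it Lipschitz.
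\end{proof}

\paragraph{Smooth switching levels.}
Condition \eqref{eq:NP} concerns only the shape of the surfaces. To apply Theorem \ref{thm:front} we must also exclude that the gradient of $z$ vanishes on them.

\begin{proof}[Proof of Theorem \ref{thm:smooth}]
Let $t_*$ be the infimum of all $t'\in[t_0,T]$ such that $\cX z<0$ on both surfaces for $t\ge t'$. Since $\cX z=-\delta\sigma$ at time $T$, we have $t_*<T$. Fix $t'\in(t_*,T)$. The constants below do not depend on $t'$.

Theorem \ref{thm:front} applies on $[t',T]$. By \eqref{eq:cone}, $z_s<0$ on the surfaces. So $\nabla_\nu\beta_\pm$ is continuous, and $\cX z=z_s(\sigma-\gamma\cdot\nabla_\nu\beta_\pm)\le-\eta|z_s|$ on the surfaces. Let $d\in\cZ$. The convergence of the gradients and \eqref{eq:cone} give, for small $\eps$,
\begin{equation}\label{eq:layer}
\cX z^\eps<0\quad\text{and}\quad|\nabla_{t,x,q}z^\eps|\le C|\cX z^\eps|\qquad\text{on }\{|z^\eps-d|\le\eps,\ t\ge t'\}.
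\end{equation}
Define
\[
\Psi(t,x,q)=\int_{-s/\sigma}^0h_\eps'\bigl(z^\eps(t,e^{v\cX}x,q)-d\bigr)\,dv .
\]
Then $\cX^2\Psi=-h_\eps''(z^\eps-d)|\cX z^\eps|$. The integrand is monotone in $v$ with values in $[0,1]$, so $\int h_\eps''|\cX z^\eps|\,dv\le1$. Together with \eqref{eq:layer}, this gives $|\Psi|+|\nabla_{t,x,q}\Psi|\le Ce^{C|s|}$. The price has Gaussian tails, so It\^o's formula for $\Psi$ yields
\[
\E\int_t^Th_\eps''(z^\eps-d)\,|\cX z^\eps|\,dr\le C\qquad\text{for } t\ge t',\ |s|\le R .
\]
By \eqref{eq:layer} again, $\E\int_t^T|k|\,dr\le C$. Now \eqref{eq:zsrep}, Jensen's inequality, and $\log\vartheta_\eps'(s)\ge-2\eps|s|$ imply $-z_s^\eps\ge c>0$. Hence $\cX z\le-c\eta$ on the surfaces for all $t>t_*$. By continuity, $t_*=t_0$, and the inequality also holds at $t_0$.

Thus Theorem \ref{thm:front} applies on $[t_0,T]$. The surfaces are smooth for $t<T$, and $\partial_s$ is transversal to them because $z_s<0$. The implicit function theorem completes the proof.
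\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sub}]
Let $\nu\in(0,1)$. The log-odds of the filter satisfy
\[
d\log\frac{\pi}{1-\pi}=m\,dB+\Bigl(\frac{\lambda_{21}}\pi-\frac{\lambda_{12}}{1-\pi}+m^2\bigl(\pi-\tfrac12\bigr)\Bigr)dr .
\]
Put $r_1=m^2e^{\kappa'(T-t_0)}/(4(\kappa+\rho))<1$, and write $J_r(\sigma r_1,\gamma(\nu))^\top=(\sigma A_r,\gamma(\pi_r)L_r)^\top$. Linearizing the equations for the price and the log-odds gives
\[
\dot A=\theta L-\kappa A,\qquad\dot L=(\theta-\omega)L,\qquad
\omega=\lambda_{21}\frac{1-\pi}{\pi}+\lambda_{12}\frac{\pi}{1-\pi}\ge2\sqrt{\lambda_{12}\lambda_{21}},
\]
with $\theta=\theta(\pi_r)$ from \eqref{eq:Xg}, $A_t=r_1$, and $L_t=1$. So $L>0$, and $\zeta=A/L$ solves
\[
\dot\zeta=\theta(1-\zeta)+(\omega-\kappa)\zeta .
\]
Whenever $0\le\zeta\le1$ we have $\dot\zeta\ge-\kappa'\zeta$. For $t_0\le t\le r\le T$ it follows that $\zeta_r\ge m^2/(4(\kappa+\rho))$. Since $\theta\le m^2/4$, the variation of $g$ is $\sigma(\theta L-(\kappa+\rho)A)\le0$. The variation of the terminal value is nonpositive as well.

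In \eqref{eq:grad}, replacing $g^\eps$ by $g$ causes an error that tends to zero locally uniformly, because $\cE_r\le C$. Hence $z$ is nonincreasing along $r_1\sigma\partial_s+\gamma\partial_\nu$ for $t\ge t_0$. At points of differentiability of $\beta_\pm$ this means $\gamma\,\partial_\nu\beta_\pm\le r_1\sigma$. So \eqref{eq:NP} holds with $\eta=(1-r_1)\sigma$, and Theorem \ref{thm:smooth} applies.
\end{proof}

\paragraph{Singular switching levels.}

\begin{proof}[Proof of Theorem \ref{thm:super}]
Put $y=z+d_-$, $y^\eps=z^\eps+d_-$, and $G=g+\rho d_-$. The selling region is $\{y<0\}$. We work in the range $T-t=O(\delta)$. Constants do not depend on $\delta$, and $\eps$ tends to zero first. By \eqref{eq:bounds},
\begin{equation}\label{eq:small}
|y^\eps|\le C\delta\br s,\qquad|\nabla_xy^\eps|\le C\delta,\qquad0\le-y_q^\eps\le C\delta^2\br s,\qquad |y_t^\eps|\le C\br s.
\end{equation}
It\^o's formula and \eqref{eq:zeps} then give
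\begin{equation}\label{eq:expansion}
y=\bar y+O(\delta^2\br s),\qquad\bar y(t,x)=-\delta s+(T-t)G(t,x).
\end{equation}
Fix an interior point $q_0\in I$ with $u_-''(q_0)<0$. By concavity, $u_-(q_0)>0$.

\emph{Step 1: a point of tangency.}
Let $y_0(\tau,x)=-s+\tau G(T,x)$. By \eqref{eq:cost} and $m^2>4(\kappa+\rho)$, there is $\nu_*<1/2$ with $\theta(\nu_*)>\kappa+\rho$ and $G(T,0,\nu_*)>0$. Put $\tau_*=1/(\theta(\nu_*)-\kappa-\rho)$. Let $s_*$ solve the linear equation $s_*=\tau_*G(T,s_*,\nu_*)$, and put $x_*=(s_*,\nu_*)$. Then $s_*>0$, and by \eqref{eq:Xg} we have at $(\tau_*,x_*)$
\[
y_0=\cX y_0=0,\qquad\partial_\tau y_0=G(T,x_*)>0,\qquad\cX^2y_0=\tau_*\sigma\gamma(\nu_*)\theta'(\nu_*)>0 .
\]
Fix a small $\eta>0$. By \eqref{eq:expansion}, for small $\delta$ the continuous function
\[
\tau\mapsto\min_{|v|\le\eta}y(T-\delta\tau,e^{v\cX}x_*,q_0)
\]
changes sign between $\tau_*-\eta^3$ and $\tau_*+\eta^3$. For these $\tau$ the values of $y$ at $v=\pm\eta$ are positive. So there is a point $(t_0,x_0,q_0)$ at which $y=\cX y=0$. Put $\tau_0=T-t_0$. Since $\eta$ is arbitrary, we can choose these points such that $(\tau_0/\delta,x_0)\to(\tau_*,x_*)$ as $\delta\to0$.

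\emph{Step 2: reduction to one space variable.}
Let $Y=y\circ\Xi$ and $Y^\eps=y^\eps\circ\Xi$ on $[0,\tau_0]\times\R$, with $\Xi$ from \eqref{eq:slice}. Then $Y_{vv}^\eps=\cX^2y^\eps$ and, by \eqref{eq:small},
\[
Y_t^\eps=y_t^\eps+\cX_0y^\eps-u_-y_q^\eps+O(\delta|v|e^{C|v|}).
\]
Let $e_0$ be a weak-$*$ limit point of $e^\eps=-[(u_-+u^\eps)y_q^\eps]\circ\Xi$. Equation \eqref{eq:zeps} gives
\begin{equation}\label{eq:Y}
Y_t+\tfrac12Y_{vv}=e_0-G\circ\Xi+N(t,Y)+O(\delta|v|e^{C|v|}),
\end{equation}
where $N(t,Y)=\rho Y-H_q(q(t),Y-d_-)$ is Lipschitz in $Y$ and $N(t,0)=0$. We have $0\le e_0\le C\delta^2\br v$. Moreover $e_0=0$ on $\{Y<0\}$, because $u^\eps=-u_-$ where $y^\eps<-\eps$. Finally,
\[
Y(0,0)=Y_v(0,0)=0,\qquad |Y_v|\le C\delta,\qquad |Y_t|+|Y_{vv}|\le Ce^{C|v|}.
\]
Put
\[
G_0=G(t_0,x_0),\qquad w=t+Y/G_0,\qquad e=e_0\mathbf 1_{\{|v|\le1\}}/G_0 .
\]
For small $\delta$, the function $w$ satisfies the growth bound, the equation, and condition (b1) of Assumption \ref{ass:lil}, with $M$ independent of $\delta$.

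\emph{Step 3: condition (b2).}
Start the process at $\Xi(t,v)$ with $t\le\tau_0/4$ and $|v|\le\delta$. Outside an event of probability $O(\delta)$, the process $X$ stays in a small fixed ball around $x_*$. In that case \eqref{eq:expansion} and $\tau_*G(T,x_*)=s_*$ show that $y^\eps\le-\delta s_*/4$ along the process during $[T-\tau_0/2,T]$. Since $Q=q_0+O(\delta)$, we then have $-H_{qq}^\eps\ge c\delta$ during this period. Also $\cE_r\ge c\,\cE_T$ and $\cE_T\le C$, because $k\le C$. Hence \eqref{eq:zq} gives
\[
-y_q^\eps\ge c\delta^2\bigl(\E[\cE_T]-C\delta\bigr).
\]
The last bound in \eqref{eq:bounds} gives $|Y_t^\eps|\le|y_t^\eps|+C\delta\le C\,\E[\cE_T]+C\sqrt\delta$. Where $Y^\eps>\eps$ we have $u^\eps\ge0$, and therefore
\[
e^\eps\ge c\delta^2\bigl(-Y_t^\eps-G_0/2\bigr)
\]
for small $\delta$. Letting $\eps\to0$ proves (b2).

\emph{Step 4: condition (b3) with $t_1=\delta^3$.}
Let $\bar Y=\bar y\circ\Xi$. The $v$-derivatives of $\bar Y_t+\frac12\bar Y_{vv}+G\circ\Xi$ and of $N(t,Y)$ are $O(\delta e^{C|v|})$. By \eqref{eq:Y}, the difference $Z=Y-\bar Y$ therefore satisfies
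\[
Z_t+\tfrac12Z_{vv}=c_1(t)+O\bigl((\delta|v|+\delta^2)e^{C|v|}\bigr),\qquad Z(\tau_0,\cdot)=0,
\]
for some function $c_1$ of time alone. This function does not enter \eqref{eq:modes} for $j\ge2$. Integrating these equations from $\tau_0$ down to $t_1$ gives
\[
\|\Pi_2\widehat Z(t_1)\|\le C\int_{t_1}^{\tau_0}(\delta\sqrt t+\delta^2)\frac{dt}t\le C\delta^{3/2}.
\]
On the other hand, $\bar Y_{vv}(t_1,0)/\delta\to\cX^2y_0(\tau_*,x_*)>0$ and $|\bar Y_{vvv}|\le C\delta e^{C|v|}$. It follows that $c\delta\le a_1\le C\delta$ and $\|\Pi_3\widehat w(t_1)\|+M\sqrt{t_1}\le C\delta^{3/2}$. So (b3) holds for small $\delta$, and Theorem \ref{thm:lil} proves (i).

\emph{Step 5: proof of (ii).}
Suppose that $\beta_-$ is $C^{2,\alpha}$ near the point, and put $F=(s-\beta_-)\circ\Xi$. Then $F(0,0)=0$, the functions $F$ and $Y$ have opposite signs, and $|Y|\le C|F|$. By Theorem \ref{thm:lil}, $Y(t,0)=-G_0t+o(t)$, so $F_t(0,0)>0$. For $v=\lambda\sqrt{2t\log\log(1/t)}$, Taylor's formula gives
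\[
F(t,v)=F_t(0,0)\,t+F_v(0,0)\,v+\tfrac12F_{vv}(0,0)\,v^2+o(t).
\]
By (i) this is negative for $\lambda=\pm2$ and small $t$. Hence $F_v(0,0)=0$ and $F_{vv}(0,0)<0$. But then it is negative for $\lambda=1/2$ as well, which contradicts (i).
\end{proof}

\section{Outlook}\label{sec:outlook}

We have not treated the critical case $m^2=4(\kappa+\rho)$, nor rate limits that are not concave. Concavity gave us the bound $k\le C$, and with it the Lipschitz continuity of $z$. Theorem \ref{thm:super} exhibits one type of tangency and does not classify all of them.

For slowly changing regimes and long horizons it remains open when \eqref{eq:NP} holds. This includes the numerical example of \cite{SS}, where $m^2=36$, $4(\kappa+\rho)=60.2$, $\kappa'=14$, and $T=1$. For these values Theorem \ref{thm:sub} covers only a short final period. At earlier times, and under Assumption \ref{ass:model}, Theorem \ref{thm:smooth} reduces smoothness to the condition that was checked numerically there.

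The results of Section \ref{sec:general} do not use the form of the filter. They may therefore be useful for other threshold policies with one source of noise and several degenerate state variables, for instance in inventory management with a hidden demand regime.

\appendix

\section{Proof of the regularity result}\label{app:smooth}

\begin{proof}[Proof of Theorem \ref{thm:front}]
We rescale $s$ so that $\sigma=1$, and we use the time variable $\tau=T-t$. All bounds are uniform for small $\eps$.

\emph{Step 1: straightening the noise.}
Let $\Phi_v$ be the flow of $\gamma$, which preserves $\cP$ and its faces. Take a smooth function $\omega$ such that $\omega(s)=s$ for $|s|\le R+2$ and $\omega'$ has compact support. Replace $z^\eps(\tau,s,p)$ by $z^\eps(\tau,s,\Phi_{\omega(s)}p)$. This preserves the form of \eqref{eq:general} and Assumption \ref{ass:front}, except that now
\[
\cX=\partial_s+(1-\omega'(s))\,\gamma\cdot\nabla_p .
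\]
On $\Omega=\{|s|\le R+2\}$ we have $\cX=\partial_s$. There $z_{ss}^\eps$ is bounded, and $z_s^\eps$ is bounded in $C^{1/2}$ and converges uniformly.

\emph{Step 2: a hodograph transformation near the front.}
Choose $r_0\in(0,1/4)$ such that $z_s\ne0$ where $\operatorname{dist}(z,\cZ)\le4r_0$. Choose a smooth function $\chi$ with values in $[0,1]$ that equals one where $\operatorname{dist}(z,\cZ)\le2r_0$ and is supported where $\operatorname{dist}(z,\cZ)<3r_0$. Put
\[
n=\chi\operatorname{sign}z_s,\qquad n_0=1-\chi .
\]
These functions are smooth, $n$ is supported in $\{|s|<R\}$, and $n_0+nz_s\ge c>0$. Next choose a smooth, compactly supported function $\psi$ such that $\psi$ and $\psi_s$ are uniformly close to $z$ and $z_s$ on $\Omega$. Define $U=U^\eps(\tau,\xi,p)$ by
\begin{equation}\label{eq:hodo}
z^\eps(\tau,S,p)=Z,\qquad S=\xi-nU,\qquad Z=\psi+n_0U,
\end{equation}
where $n,n_0,\psi$ are evaluated at $(\tau,\xi,p)$. Where $\chi=0$, this says $U=z^\eps-\psi$. Where $\chi=1$, the function $U$ measures the displacement of the level sets.

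If $\psi$ is close enough and $\eps$ is small, then $n_0+nz_s\ge c$ implies that \eqref{eq:hodo} has a unique small solution on $\Omega$. Differentiation gives
\[
(n_0+nz_s^\eps)U_\xi=z_s^\eps-\psi_\xi-(z_s^\eps n_\xi+n_{0,\xi})U .
\]
So $U_\xi$ is small as well, and we may assume $\frac12\le S_\xi\le2$. By implicit differentiation, on $\Omega$ the function $U$ is uniformly Lipschitz, $U_{\xi\xi}$ is bounded, and $U_\xi$ is bounded in $C^{1/2}$.

For $\partial\in\{\partial_\tau,\partial_{p_i}\}$ we have
\[
z_s^\eps=Z_\xi/S_\xi,\qquad\partial z^\eps=\partial Z-z_s^\eps\,\partial S,\qquad z_{ss}^\eps=(Z_{\xi\xi}-z_s^\eps S_{\xi\xi})/S_\xi^2 .
\]
Insert this into \eqref{eq:general} and divide by $n_0+nz_s^\eps$. On $\Omega$ we obtain
\begin{equation}\label{eq:U}
U_\tau=A(\tau,\xi,p,U,U_\xi)\,U_{\xi\xi}+b(\tau,\xi,p,U)\cdot\nabla_pU+F(\tau,\xi,p,U,U_\xi),
\end{equation}
with $A=1/(2S_\xi^2)$ and $b=b^\eps(\tau,S,p,Z)$. The function $F$ is affine in $b^\eps(\tau,S,p,Z)$ and $f^\eps(\tau,S,p,Z)$, with smooth coefficients that do not depend on $\eps$.

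The value $Z$ is within $r_0$ of $\cZ$ only where $\chi=1$, and there $Z=\psi$. The set $\{\psi\in\cZ\}\cap\Omega$ is a compact subset of $\{|\xi|<R\}$ on which $\psi_\xi\ne0$. It is thus a finite covering of the convex set of all $(\tau,p)$, and so a finite union of disjoint smooth graphs, which we order from below.

Choose constants $-R<\xi_1<\xi_2<\dots<R$, one for each graph. We replace $\xi$ by a new variable that is a smooth function of $(\tau,\xi,p)$ with positive $\xi$-derivative. We take it equal to $\xi$ for $|\xi|\ge R$, and equal to $\xi_j+\operatorname{sign}(\psi_\xi)(\psi-d)$ near the $j$-th graph, on which $\psi=d$. In between we interpolate monotonically. We call the new variable $\xi$ again.

This change preserves the form of \eqref{eq:U}, with $A\ge c>0$, and the bounds on $U$. For $\xi$ near $\xi_j$, the value $Z$ now depends on $\xi$ alone. For all other $\xi$ it stays away from $\cZ$. By (a1), \emph{all derivatives of $A,b,F$ with respect to $(\tau,p,U,U_\xi)$ are therefore bounded uniformly in $\eps$ and $\xi$}. In the limit $\eps\to0$, the front $\Gamma$ is the union of the graphs $s=S(\tau,\xi_j,p)$.

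\emph{Step 3: derivatives in $p$.}
Put $P=\cX U$, where $\cX$ is written in the variable $\xi$, and let $\cA$ be the primitive of $A$ in its last argument that vanishes at zero. After changing $b$ and $F$ by terms with the same bounds, we have on the whole space
\begin{equation}\label{eq:div}
U_\tau=\cX[\cA(\tau,\xi,p,U,P)]-\kappa\xi U_\xi+b\cdot\nabla_pU+F(\tau,\xi,p,U,P).
\end{equation}
For $|\xi|\ge R$ this equation is linear, with $\cA=P/2$ and with coefficients as in (a3). The field $b$ does not point out of $\cP$.

Fix $N\ge2$, and fix $(\tau,\xi)$ with $|\xi|\le R$. Write $|\cdot|_N$ for the norm of $H^N(\cP)$. For $|\alpha|\le N$, the Moser estimates (cf.\ \cite[Proposition 2.1]{Maj}) and the bounds on $U,\nabla_pU,P$ give
\begin{equation}\label{eq:moser}
|\partial_p^\alpha F|_0\le C(1+|U|_N+|P|_N),\qquad
\bigl|[\partial_p^\alpha,b\cdot\nabla_p]U\bigr|_0\le C(1+|U|_N).
\end{equation}
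We claim that for every $\eta>0$
\begin{equation}\label{eq:key}
|\partial_p^\alpha\cA-A\,\partial_p^\alpha P|_0\le\eta|P|_N+C_\eta(1+|U|_N).
\end{equation}
Indeed, the pair $v=(U,P)$ is bounded and equicontinuous in $p$. So $v=v'+v''$, where $v''$ is as small as we like in $L^\infty$ and $v'$ is bounded in $C^N$. We apply to $v''$ the Gagliardo--Nirenberg inequality
\[
\|\partial^\beta v''\|_{L^{2N/|\beta|}}\le C\|v''\|_\infty^{1-|\beta|/N}|v''|_N^{|\beta|/N}.
\]
For $0<|\beta|<N$ and any $\eta'>0$ it gives $\|\partial^\beta v\|_{L^{2N/|\beta|}}\le(\eta'|v|_N+C_{\eta'})^{|\beta|/N}$. By the chain rule, $\partial_p^\alpha\cA-A\,\partial_p^\alpha P$ consists of a bounded multiple of $\partial_p^\alpha U$ and of bounded multiples of products $\prod_i\partial^{\beta_i}v$ with $0<|\beta_i|<N$ and $\sum_i|\beta_i|\le N$. H\"older's inequality proves \eqref{eq:key}.

Now put
\[
E(\tau)=\int_\R|U|_N^2\,\br\xi^{-4}d\xi,\qquad E_1(\tau)=\int_\R|P|_N^2\,\br\xi^{-4}d\xi .
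\]
Apply $\partial_p^\alpha$ to \eqref{eq:div}, multiply by $\br\xi^{-4}\partial_p^\alpha U$, integrate, and sum over $|\alpha|\le N$. We treat the terms as follows.
\begin{itemize}
\item The commutator $[\partial_p^\alpha,\cX]$ is an operator of order at most $N$ in $p$ with bounded coefficients. It is supported where $\cA=P/2$.
\item The adjoint of $\cX$ is $-\cX$ plus a bounded function, and there is no boundary term because $\gamma$ is tangent. So, by \eqref{eq:key}, the first term contributes at most $-cE_1+C(1+E)$.
\item After integration by parts, the transport terms contribute at most $C(1+E)$. Here we use \eqref{eq:moser}, the bound on the total $p$-divergence of $b$, and the fact that the boundary term on $\partial\cP$ is nonpositive.
\item By \eqref{eq:moser} and (a3), the last term contributes at most $CE^{1/2}(1+E+E_1)^{1/2}$.
\end{itemize}
Hence $E'+cE_1\le C(1+E)$. By (a2), $E(0)$ is bounded. Therefore $U$ and $P$ are bounded in $L^2_{\tau,\xi}H_p^N$ on $\Omega$, for every $N$.

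Both functions are also bounded in $C^{1/2}(\Omega)$. By interpolation, all $\partial_p^\alpha U$ and $\partial_p^\alpha U_\xi$ are bounded in $C^{1/4}(\Omega)$. In particular $\nabla_{s,p}z^\eps$ is equicontinuous, which proves the first assertion.

\emph{Step 4: derivatives in time.}
For fixed $p$, equation \eqref{eq:U} is uniformly parabolic in $(\tau,\xi)$, and its leading coefficient is uniformly H\"older continuous. We claim that each $W=\partial_\tau^j\partial_p^\alpha U$ is bounded in the parabolic Sobolev space $W_r^{1,2}$ for every $r<\infty$, locally in $(0,T-t_0]\times(-R-2,R+2)$ and uniformly in $p$.

We use induction on $j$ and, for fixed $j$, on $|\alpha|$. All $\partial_\tau^i\partial_p^\beta U$ with $i\le j$ are locally bounded in every $L^r$. This follows from Step 3 if $j=0$, and from the claim for $j-1$ otherwise. Differentiating \eqref{eq:U} gives
\[
W_\tau-AW_{\xi\xi}-A_1W_\xi=F_1 .
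\]
Here $A_1$ is bounded because $U_{\xi\xi}$ is. The term $F_1$ is a polynomial, with bounded coefficients, in the functions just mentioned and in the first two $\xi$-derivatives of functions treated earlier in the induction. So $F_1$ is locally bounded in every $L^r$. The interior $L^r$ estimate \cite[Chapter VII]{Lie} bounds the $W_r^{1,2}$ norm of $W$ on a smaller cylinder by the $L^r$ norms of $W$ and $F_1$. This proves the claim.

By Sobolev embedding, all $(\tau,p)$-derivatives of $U(\tau,\xi_j,p)$ are locally bounded for $\tau>0$, uniformly in $\eps$. So the graphs $s=S(\tau,\xi_j,p)$ remain smooth in the limit.
\end{proof}

\section{Proof of the singularity result}\label{app:lil}

\begin{proof}[Proof of Theorem \ref{thm:lil}]
We use the variable $\ell=\log(t_1/t)\ge0$, and a prime denotes $d/d\ell$. Put
\[
a=(\widehat w,\phi_2),\qquad n=\|\widehat w-a\phi_2\|,\qquad F=\|\widetilde e+\widetilde f\| .
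\]
These functions are bounded. Constants $C$ are universal, whereas the symbols $O$ and $o$ may depend on all data.

Let $W$ be a Brownian motion. For $t<t'\le t_1$ we have
\begin{equation}\label{eq:duhamel}
w(t,v)=\E\,w(t',v+W_{t'-t})-\int_t^{t'}\E\,(e+f)(r,v+W_{r-t})\,dr .
\end{equation}
If $t\le t'/2$ and $|v|\le2\sqrt{t'}$, the contribution of $f$ is at most $CM(t')^{3/2}$. In the same range, the Cauchy--Schwarz inequality gives, for every function $\varphi$,
\begin{equation}\label{eq:CS}
|\E\,\varphi(v+W_{t'-t})|\le C\|\varphi(\sqrt{t'}\xi)\| .
\end{equation}

\emph{Step 1: the second Hermite mode dominates at all scales.}
We integrate \eqref{eq:modes} from $\ell=0$ for $j\ge3$. For $j\le1$ we integrate from $\ell=\infty$, which is possible because $\widehat w$ is bounded. This gives
\begin{equation}\label{eq:n}
n(\ell)\le\eta_0a_1e^{-\ell/2}+\int_0^\infty e^{-|\ell-\ell'|/2}F(\ell')\,d\ell',\qquad|a'|\le F .
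\end{equation}
By (b1) we have $\widetilde e\le\eta_0\mathbf 1_{\{\widehat w\ge1\}}\le\eta_0|\widehat w|$. With (b3) this yields
\[
F\le\eta_0(|a|+n)+C\eta_0a_1e^{-\ell/2}.
\]
For a bounded function $\varphi$ put $\varphi^*(\ell)=\operatorname{ess\,sup}_{\ell'\ge0}e^{-|\ell-\ell'|/4}|\varphi(\ell')|$. Then $\varphi^{**}=\varphi^*$ and $a^*\ge a_1e^{-\ell/4}$. The preceding inequalities give
\[
n\le\eta_0a^*+8F^*,\qquad F^*\le C\eta_0(a^*+F^*),\qquad a^*\le|a|+4F^* .
\]
For small $\eta_0$ it follows that $F^*\le C\eta_0a^*$ and $a^*\le2|a|$. So $a$ never vanishes, and
\begin{equation}\label{eq:dom}
a\ge\tfrac12a_1e^{-\ell/4},\qquad n+F+|a'|\le C\eta_0a .
\end{equation}

\emph{Step 2: $a$ tends to zero.}
Take $t'=2t$ in \eqref{eq:duhamel} and use $e\ge0$, \eqref{eq:CS}, and \eqref{eq:dom}. For $\ell\ge1$ we get $\widehat w\le Ca$ on $\{|\xi|\le2\}$. As long as $Ca<1$, the function $\widetilde e$ therefore vanishes on this set. Outside it we have $\phi_2\ge2$, so
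\begin{equation}\label{eq:a}
|a'+(\widetilde e,\phi_2)|\le C\eta_0a_1e^{-\ell/2},\qquad(\widetilde e,\phi_2)\ge2\,\E\,\widetilde e\ge0 .
\end{equation}
For small $\eta_0$ we have $a(1)\le2\eta_0$. By continuity, $a\le3\eta_0$ and \eqref{eq:a} then hold for all $\ell\ge1$. Thus $a$ has a limit $a_\infty\ge0$, and $\int\E\,\widetilde e\,d\ell<\infty$. Since $\|\widetilde e\|^2\le\E\,\widetilde e$, inequality \eqref{eq:n} gives $n\to0$.

Suppose that $a_\infty>0$. As $r\to0$, the functions $w(rt,\sqrt r\,v)/r$ converge to $a_\infty(v^2-t)/\sqrt2$. The convergence is locally uniform in $\{t>0\}$, because these functions solve heat equations with locally bounded right-hand sides. Fix a large $L$. For small $r$ we have $w>t$ on the rectangle $[r,2r]\times[L\sqrt r,(L+1)\sqrt r]$, and the mean of $w_t$ over it is negative. By (b2), the mean of $e$ is at least $c/2$. This contradicts $\int\E\,\widetilde e\,d\ell<\infty$. Hence $a\to0$.

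\emph{Step 3: the other modes are negligible.}
Let $p\ge2$. Nelson's hypercontractivity inequality \cite{Nel} gives $\|\E[\varphi(W_{pt})\mid W_t]\|_{L^p}\le\|\varphi(W_{pt})\|_{L^2}$, since the squared correlation $1/p$ is at most $1/(p-1)$. Take $t'=pt$ and $v=W_t$ in \eqref{eq:duhamel}. Using $e\ge0$ and \eqref{eq:dom}, we obtain $\|\widehat w^+\|_{L^p}=O(a)$. Hence
\[
\|\widetilde e\|^2\le\P(\widehat w\ge1)=O(a^p).
\]
Together with \eqref{eq:dom}, this gives $F=o(a)$, and so $(\log a)'\to0$. For every $N$ it follows that $e^{-\ell/2}=O(a^N)$ and that $a(\ell')^N=O\bigl(a(\ell)^Ne^{|\ell-\ell'|/4}\bigr)$. By \eqref{eq:n},
\begin{equation}\label{eq:negl}
n+F+|a'|=O(a^N)\qquad\text{for every }N .
\end{equation}

\emph{Step 4: location of the boundary.}
Put $R=R(t)=(\sqrt2/a)^{1/2}$ and $t'=R^4t$. As $t\to0$ we have $R\to\infty$ and $R=t^{-o(1)}$. By \eqref{eq:negl}, $R(r)/R(t)\to1$ uniformly for $r\in[t,t']$. Fix any $L>0$ and let $|v|\le LR\sqrt t$.

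In \eqref{eq:duhamel}, the second mode of $w(t',\cdot)$ contributes $(v^2-t)/R(t')^2$. By \eqref{eq:CS} and \eqref{eq:negl} the other modes contribute $o(t)$, and so does $f$. Thus
\[
w(t,v)=\frac{v^2}{R^2}-\int_t^{t'}\E\,e(r,v+W_{r-t})\,dr+o(t)\le\frac{v^2}{R^2}+o(t).
\]
Fix $\eta\in(0,1/2)$. By this upper bound and (b1), we have $e(r,v')=0$ for $r\in[t,t']$ and $|v'|\le(1-\eta)R\sqrt r$, once $t$ is small. So the times $r$ with $|v|\le(1-2\eta)R\sqrt r$ contribute at most $2t'e^{-\eta^2R^2/2}=o(t)$ to the integral. For the remaining times we use $e\le\eta_0$. Since $\eta$ is arbitrary,
\begin{equation}\label{eq:profile}
\frac{v^2}{R^2}-\eta_0\Bigl(\frac{v^2}{R^2}-t\Bigr)^+-o(t)\le w(t,v)\le\frac{v^2}{R^2}+o(t)
\end{equation}
uniformly for $|v|\le LR\sqrt t$. The theorem follows from \eqref{eq:profile} once we show that $R^2\sim2\log\log(1/t)$.

\emph{Step 5: the iterated logarithm.}
Put $I(\ell)=\int_\ell^\infty(\widetilde e,\phi_2)\,d\ell'$. By \eqref{eq:a}, $a=I+O(e^{-\ell/2})$, so $a\sim I$. By \eqref{eq:profile}, the function $\widetilde e$ is supported in $\{|\xi|\ge(1-o(1))R\}$. Hence
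\[
I(\ell)-I(\ell+1)\le\exp\bigl(-(1-o(1))R^2/2\bigr).
\]
For the converse bound fix $\eta\in(0,1)$, let $r=t_1e^{-\ell-1}$ and $R=R(r)$, and consider the rectangle
\[
r\le t\le(1+\eta)r,\qquad(1+\eta)R\le v/\sqrt r\le(1+\eta)R+1 .
\]
For small $r$, inequality \eqref{eq:profile} shows that $w>t$ on this rectangle and that
\[
w((1+\eta)r,v)-w(r,v)\le3\eta_0\eta r+o(r)\le\eta r/4 .
\]
By (b2), the integral of $e$ over the rectangle is at least $c\eta r^{3/2}/4$. Weighting with the heat kernel, we get
\[
I(\ell)-I(\ell+1)\ge c'\eta\exp\bigl(-((1+\eta)R+1)^2/2\bigr)
\]
for some $c'>0$.

For integers $j$ put $x_j=1/(\sqrt2\,I(j))$. Then $x_j\sim R^2/2\to\infty$ and $x_{j+1}\sim x_j$. Since $\eta$ is arbitrary, the two bounds give
\[
x_{j+1}-x_j=\sqrt2\,x_jx_{j+1}\bigl(I(j)-I(j+1)\bigr)=\exp\bigl(-(1+o(1))x_j\bigr).
\]
So the increments of $\exp(\zeta x_j)$ tend to infinity if $\zeta>1$, and to zero if $0<\zeta<1$. Hence $x_j\sim\log j$. This means $R^2\sim2\log\ell\sim2\log\log(1/t)$.
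\end{proof}

\end{document}
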